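# Twice-universal denoising at the minimax regret

Claude

*Autonomous unpublished manuscript*

**Abstract**

The $k$-th order regret of a denoiser is its worst-case expected excess loss over the best sliding window denoiser of window length $2k+1$. Ordentlich, Viswanathan and Weinberger constructed a denoiser whose regret, for all $k\le k_n$, exceeds an upper bound on the regret of the DUDE by a penalty $O((k_n+1)^{5/4}n^{-1/4})$. We remove this penalty and replace the benchmark by the minimax regret. For every invertible channel on $M$ symbols, we construct one denoiser whose regret, simultaneously for all $k$, is $O(\min\{1,M^k/\sqrt n\})$ and exceeds the exact minimax regret by $O(((k+1)\ln n/n)^{1/3})$. We also prove a lower bound of order $\min\{1,M^k/\sqrt n\}$. It holds for every nontrivial loss on a class of channels that includes the binary symmetric channel and all other invertible doubly stochastic channels with positive entries. On these channels the denoiser is within a constant factor of optimal for every window length and every sequence length.

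**Keywords:** Universal denoising, minimax regret, loss estimation.

## 1 Introduction

In discrete universal denoising, an unknown sequence $x^n$ over an alphabet of size $M$ is observed through a known memoryless channel, and the reconstruction is scored by a single-letter loss. The $k$-th order regret compares this score with that of the best rule acting on windows of length $2k+1$, chosen with knowledge of both the clean and the noisy sequence. The DUDE with parameter $k$ has regret $O(M^k\sqrt{(k+1)/n})$ [1].

The DUDE must be given $k$. By analogy with twice-universal data compression [2], Ordentlich, Viswanathan and Weinberger [3] asked for a single denoiser that is nearly optimal for all $k$. Their main theorem concerns the TU-DUDE, which selects among deinterleaved DUDEs by estimated loss. On channels with positive entries, it meets the bound of [1] for all $k\le k_n$, up to a penalty $O((k_n+1)^{5/4}n^{-1/4})$.

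Section 6.3 of [3] names two respects in which this is weaker than twice-universality in compression. First, the penalty dominates the regret bound throughout the lower half of the useful range of $k$. Second, the benchmark is a bound for one algorithm, and not the best possible regret. For the latter, Viswanathan and Ordentlich [4] proved a lower bound of order $\gamma^k/\sqrt n$ for fixed $k$ and large $n$. The base $\gamma$ depends on the channel and the loss, and equals $M$ only in special cases. In general the two bounds are exponentially far apart in $k$.

We address both points. Our denoiser has regret $O(M^k/\sqrt n)$ for all $k$, with no additive term. It also tracks the exact minimax regret, with a penalty of order $n^{-1/3}$ up to logarithms when $k=O(\log n)$. Neither result requires positive transition probabilities. We then show that $\min\{1,M^k/\sqrt n\}$ is the order of the minimax regret for a broad class of channels.

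The upper bounds use the loss estimator of [5], in the form given in [6], together with the principle of penalized model selection [7]. Ordentlich [8] introduced random smoothing to make the loss of an arbitrary denoiser estimable, and used it to match the better of two denoisers within $o(1)$ on the binary symmetric channel. We smooth by masking, as in self-supervised denoising [9]. We can afford a much larger perturbation than [8], because we need only preserve a regret guarantee, and not the loss on each sequence.

The lower bound starts from the idea in [4] of placing the Bayes decision at a tie. The new ingredient is a clean process that produces exact ties while keeping the probabilities of noisy windows within a constant factor of uniform. It is built from the independent-set polynomial, using a positivity argument familiar from [10, 11].

Section 2 fixes notation and Section 3 states the results. Section 4 gives a selection lemma, and Section 5 the two loss estimates to which it is applied. The denoiser is constructed and analyzed in Section 6. Section 7 proves the lower bound.

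## 2 Notation and Preliminaries

The alphabet is $\mathcal A=\{0,\dots,M-1\}$, with $M\ge2$. The channel matrix $\Pi$ is invertible and has columns $\pi_z$. We call the channel *positive* if all entries of $\Pi$ are positive. The loss matrix $\Lambda$ is nonnegative, with columns $\lambda_a$ and largest entry $\|\Lambda\|$. We write $\odot$ for the componentwise product and $\mathbf 1$ for the all-ones vector. The letters $C,c$ denote positive constants that depend only on $(\Pi,\Lambda)$ and may change between occurrences.

Let $Z^n$ be the channel output for the input $x^n$. The loss of a denoiser $\hat X^n$ is
$$L_{\hat X^n}(x^n,z^n)=\frac1n\sum_{i=1}^n\Lambda\big(x_i,\hat X^n(z^n)[i]\big).$$
For a randomized denoiser, $L$ includes an average over the internal randomness. For $0\le k<n/2$, let $L_{\hat X^n}(x_{k+1}^{n-k},z^n)$ be the corresponding average over $k<i\le n-k$. Then
$$\big|L_{\hat X^n}(x_{k+1}^{n-k},z^n)-L_{\hat X^n}(x^n,z^n)\big|\le 2k\|\Lambda\|/n.\tag{1}$$

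As in [3], put
$$D_k(x^n,z^n)=\min_{f:\mathcal A^{2k+1}\to\mathcal A}\frac1{n-2k}\sum_{i=k+1}^{n-k}\Lambda\big(x_i,f(z_{i-k}^{i+k})\big),\qquad \hat D_k(x^n)=E\,D_k(x^n,Z^n),$$
$$\hat R_k(\hat X^n)=\max_{x^n}\Big\{E\,L_{\hat X^n}(x_{k+1}^{n-k},Z^n)-\hat D_k(x^n)\Big\}.$$
The *minimax regret* $R_k^*(n)$ is the minimum of $\hat R_k$ over all randomized denoisers, which is attained by compactness. Constant clean sequences show that $R_k^*(n)\ge0$.

Suppose that $x^n$ and $\tilde x^n$ differ in at most $l$ of their $n-2k$ windows. Coupling the outputs to agree wherever the inputs agree gives
$$|\hat D_k(x^n)-\hat D_k(\tilde x^n)|\le \frac{l\|\Lambda\|}{n-2k}.\tag{2}$$

For a single-symbol rule $s:\mathcal A\to\mathcal A$, the loss estimate of [5, 6] is
$$\ell(z,s)=\sum_x\Pi^{-T}(x,z)\sum_{z'}\Pi(x,z')\Lambda(x,s(z')).$$
Since $E\,\Pi^{-T}(x,Z_i)=1\{x=x_i\}$, the errors
$$\xi_i(s)=\Lambda(x_i,s(Z_i))-\ell(Z_i,s)$$
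have mean zero. Fix a constant $B>0$ that bounds their absolute values.

Let $\mathbf c_i=(z_{i-k}^{i-1},z_{i+1}^{i+k})$ be the context of position $i$, for $k<i\le n-k$. In context $\mathbf c$, the DUDE $\hat X^{n,k}_{\rm DUDE}$ applies a rule $s$ that minimizes $\sum_{i:\mathbf c_i=\mathbf c}\ell(z_i,s)$ [6, eq. (17)]. Its outputs at the other $2k$ positions are arbitrary.

## 3 Twice-universality: definitions and main results

In [3], a denoiser is called twice-universal with penalty $\epsilon(k,n)$ if
$$\hat R_k(\hat X^n)\le C_{\rm D}\sqrt{\frac{M^{2k}(k+1)}n}+\epsilon(k,n),\tag{3}$$
where $C_{\rm D}$ is the constant in the DUDE bound. We say that it has *minimax penalty* $\epsilon(k,n)$ if it meets the stronger requirement
$$\hat R_k(\hat X^n)\le R_k^*(n)+\epsilon(k,n).$$
Our main result concerns a denoiser $\hat X^n_{\rm MTU}$ (minimax twice-universal), which needs no parameter $k_n$.

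**Theorem 1.** *For every invertible $\Pi$ and every $\Lambda$, the denoiser $\hat X^n_{\rm MTU}$ satisfies, for all $n\ge2$ and all $0\le k<n/2$,*
$$\hat R_k(\hat X^n_{\rm MTU})\le C\min\Big\{1,\frac{M^k}{\sqrt n}\Big\},\tag{4}$$
$$\hat R_k(\hat X^n_{\rm MTU})\le R_k^*(n)+C\Big(\frac{(k+1)\ln n}{n}\Big)^{1/3}.\tag{5}$$
*The denoiser is randomized in general, and can be made deterministic if the channel is positive. For every invertible channel, (4) is also attained by a deterministic denoiser, the P-DUDE, which runs $O(\log n)$ DUDEs and selects one of them.*

By (4), the penalty in the sense of (3) is at most $(C-C_{\rm D}\sqrt{k+1})M^k/\sqrt n$. This is negative for all $k$ above a constant, and is $O(n^{-1/2})$ for the finitely many remaining $k$. If the benchmark is stated with $C_{\rm D}\ge C$, there is no penalty for any $k$. For $k\le k_n$, even the minimax penalty in (5) is of smaller order than the penalty $(k_n+1)^{5/4}n^{-1/4}$ of [3, Theorem 1].

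To state the converse, call $(\Pi,\Lambda)$ *regular* if:

- (R1) the channel is positive;
- (R2) the input law $P^\circ=\Pi^{-T}\mathbf 1/M$, whose output is uniform, has positive entries;
- (R3) no column of $\Lambda$ is entrywise at most every other column.

Condition (R2) holds for all invertible doubly stochastic channels, and for all binary channels with both crossover probabilities below $1/2$. Condition (R3) excludes only the losses for which a constant reconstruction is always optimal.

**Theorem 2.** *If $(\Pi,\Lambda)$ is regular, then for all $k\ge0$ and $n>2k$,*
$$R_k^*(n)\ge c\min\Big\{1,\frac{M^k}{\sqrt n}\Big\}.$$

For example, on a binary symmetric channel with crossover probability $0<\delta<1/2$ and Hamming loss, the minimax regret has order $\min\{1,2^k/\sqrt n\}$, uniformly in $k$ and $n$.

Let $\kappa_n=\ln n/(2\ln M)$ be the order at which $M^k=\sqrt n$.

**Corollary 3.** *Let $(\Pi,\Lambda)$ be regular. Then both $\hat X^n_{\rm MTU}$ and the P-DUDE have regret at most $CR_k^*(n)$ for all $n\ge2$ and $k<n/2$. Moreover, for every $\eta>0$,*
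$$\hat R_k(\hat X^n_{\rm MTU})=(1+o(1))R_k^*(n)$$
*as $n\to\infty$, uniformly over $(\frac13+\eta)\kappa_n\le k\le\sqrt n$.*

*Proof.* The first claim combines (4) with Theorem 2. For $(\frac13+\eta)\kappa_n\le k\le\kappa_n$, Theorem 2 gives $R_k^*(n)\ge cn^{-1/3+\eta/2}$, while the penalty in (5) is at most $C(\ln n)^{2/3}n^{-1/3}$. For $\kappa_n<k\le\sqrt n$, we have $R_k^*(n)\ge c$ and the penalty tends to zero. □

## 4 Upper loss estimates and twice-universal denoising

The following is a one-sided form of [3, Lemma 3], of the kind used in penalized model selection [7]. It asks only that each estimate seldom fall below the true loss. This lets us combine candidates whose losses are estimated with very different accuracies.

**Lemma 4.** *Let $\hat X_j^n$ be finitely many denoisers, with scores $U_j:\mathcal A^n\to\mathbb R$. Let $\hat X^n$ apply a denoiser whose score $U_j(z^n)$ is smallest. Then, for every $x^n$,*
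$$E\,L_{\hat X^n}(x^n,Z^n)\le\min_jE\,U_j(Z^n)+\sum_jE\big(L_{\hat X_j^n}(x^n,Z^n)-U_j(Z^n)\big)_+ .$$

*Proof.* If $j^*$ is selected, the loss equals $\min_jU_j+(L_{\hat X^n_{j^*}}-U_{j^*})$. Bound the second term by $\sum_j(L_{\hat X^n_j}-U_j)_+$ and take expectations. □

## 5 Two loss estimates and their properties

### 5.1 An estimate for the DUDE

Define
$$\Delta_k=\sum_{s}\sum_{\mathbf c\in\mathcal A^{2k}}\Big|\sum_{i:\mathbf c_i=\mathbf c}\xi_i(s)\Big|.$$
This bounds the error in the unnormalized estimated loss of all $k$-th order rules at once. The factor $\sqrt{k+1}$ in (3) comes from deinterleaving. We avoid it by using the fact that overlapping contexts rarely coincide.

**Lemma 5.** *There is a constant $C_0$ such that, for all $x^n$ and $k<n/2$,*
$$E\Delta_k\le C_0M^k\sqrt n,\qquad \operatorname{Var}\Delta_k\le C(k+1)^2n.$$

*Proof.* For each $s$,
$$\sum_{\mathbf c}E\Big(\sum_{i:\mathbf c_i=\mathbf c}\xi_i(s)\Big)^2=\sum_{i,j}E\big[1\{\mathbf c_i=\mathbf c_j\}\xi_i(s)\xi_j(s)\big].\tag{6}$$
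If $|i-j|>k$, then $Z_i$ enters only the factor $\xi_i(s)$, so the term vanishes.

Call position $i$ *noisy* if row $x_i$ of $\Pi$ is not a point mass. At the other positions, $\xi_i(s)=0$ almost surely. Let $\theta$ be the largest entry of $\Pi$ that is less than $1$.

Suppose that $i$ and $j$ are noisy, that $i<j\le i+k$, and that $l$ noisy positions lie strictly between them. The event $\mathbf c_i=\mathbf c_j$ forces $Z_t=Z_{t-(j-i)}$ for $i<t<j$. The indices on the right are smaller than $i$, so conditioning on $Z^i$ bounds the probability of this event by $\theta^l$. For a given $i$, each value of $l$ arises from at most one noisy $j$. Hence (6) is at most $nB^2(1+2/(1-\theta))$.

The Cauchy–Schwarz inequality over the $M^{2k}$ contexts now gives the first claim, with $C_0=M^MB\sqrt{1+2/(1-\theta)}$.

Changing one noisy symbol affects the context or the error of at most $2k+1$ positions. It therefore changes $\Delta_k$ by at most $2BM^M(2k+1)$. The Efron–Stein inequality gives the second claim. □

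Give the DUDE with parameter $k$ the score
$$U_k(z^n)=\frac1n\sum_{\mathbf c}\min_s\sum_{i:\mathbf c_i=\mathbf c}\ell(z_i,s)+\frac{2C_0M^k}{\sqrt n}+\frac{2k\|\Lambda\|}n.\tag{7}$$

**Lemma 6.** *For all $x^n$ and $k<n/2$,*
$$E\,U_k\le\hat D_k(x^n)+\frac{CM^k}{\sqrt n},\qquad E\big(L_{\hat X^{n,k}_{\rm DUDE}}(x^n,Z^n)-U_k\big)_+\le\frac{C(k+1)^2}{M^k\sqrt n}.$$

*Proof.* Evaluating the estimated loss at the rule that attains $D_k$ bounds the first term of (7) by $D_k+\Delta_k/n$. Lemma 5 then gives the first inequality.

The DUDE attains the minima in (7), so its loss minus $U_k$ is at most $(\Delta_k-2a)/n$, where $a=C_0M^k\sqrt n\ge E\Delta_k$. Since $(y-a)_+\le y^2/(4a)$ for all real $y$,
$$E(\Delta_k-2a)_+\le E(\Delta_k-E\Delta_k-a)_+\le\frac{\operatorname{Var}\Delta_k}{4a}.$$
This gives the second inequality. □

### 5.2 An estimate for an arbitrary denoiser

Loss estimation can fail for an unrestricted denoiser [8], and we have no structural information about minimax denoisers. We therefore modify the denoiser first.

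Let $A$ be any denoiser, with internal randomness $\omega$, and let $1\le m\le n$. Let $J$ be a uniformly random $m$-subset of $\{1,\dots,n\}$, and let $Y^n$ be i.i.d. with law $\Pi(0,\cdot)$. Take $\omega,J,Y^n,Z^n$ independent. For $i\in J$ and $b\in\mathcal A$, let $s_{i,J}(b)$ be the $i$-th output of $A$ on the sequence that has

- $b$ at position $i$,
- $Y_j$ at the positions $j\in J\setminus\{i\}$,
- $z_j$ at the positions $j\notin J$.

The rule $s_{i,J}$ does not depend on the observed symbols in $J$.

At position $i$, the *masked denoiser* $A^{(m)}$ draws $(\omega,J,Y^n)$ conditionally on $i\in J$ and outputs $s_{i,J}(z_i)$. Since $P(i\in J)=m/n$,
$$L_{A^{(m)}}(x^n,z^n)=E_{\omega,J,Y}\,\frac1m\sum_{i\in J}\Lambda(x_i,s_{i,J}(z_i)).\tag{8}$$
Give it the score
$$U_{A,m}(z^n)=E_{\omega,J,Y}\,\frac1m\sum_{i\in J}\ell(z_i,s_{i,J})+2B\sqrt{\frac{\ln n}m}.\tag{9}$$

**Lemma 7.** *For all $x^n$ and $k\le n/4$,*
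$$E\,U_{A,m}\le\hat D_k(x^n)+\hat R_k(A)+C\Big(\frac{(k+1)m}n+\sqrt{\frac{\ln n}m}\Big),$$
$$E\big(L_{A^{(m)}}(x^n,Z^n)-U_{A,m}\big)_+\le B/n^2.$$

*Proof.* Put $\zeta=m^{-1}\sum_{i\in J}\xi_i(s_{i,J})$ and $a=2B\sqrt{\ln n/m}$. Then
$$L_{A^{(m)}}-U_{A,m}=E[\zeta\mid Z^n]-a.$$
Given $\omega,J,Y^n$ and the $Z_j$ with $j\notin J$, the variables $\xi_i(s_{i,J})$, $i\in J$, are independent, centered and bounded by $B$. Thus $E\zeta=0$, and Hoeffding's inequality gives $P(\zeta>a)\le n^{-2}$. By Jensen's inequality, the left side of the second claim is at most $E(\zeta-a)_+\le B/n^2$.

Since $EU_{A,m}=EL_{A^{(m)}}+a$, it remains to bound the expectation of (8). Choose $i$ uniformly from $J$ and condition on $J'=J\setminus\{i\}$. Then $i$ is uniform outside $J'$.

Let $\tilde x^n$ be $x^n$ with the symbols in $J'$ replaced by $0$. The sequence given to $A$ in computing $s_{i,J}(Z_i)$ is distributed as the channel output for $\tilde x^n$, and $\tilde x_i=x_i$. The conditional expected loss is therefore the expected loss of $A$ on $\tilde x^n$, averaged over the positions outside $J'$.

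This average differs from the average over $k<i\le n-k$ by at most $\|\Lambda\|(m+2k)/n$. So it is at most
$$\hat D_k(\tilde x^n)+\hat R_k(A)+\|\Lambda\|(m+2k)/n.$$
Apply (2) with $l=(2k+1)m$ and $n-2k\ge n/2$ to finish. □

## 6 MTU construction and proof

### 6.1 Construction

We use two families of candidates.

1. For each $k\le\kappa_n$, take the DUDE with parameter $k$ and the score (7).
2. For each $k\le n/4$, fix a denoiser $A_k$ with $\hat R_k(A_k)=R_k^*(n)$. Take $A_k^{(m_k)}$ with the score (9), where
$$m_k=\big\lceil (n/(k+1))^{2/3}(\ln n)^{1/3}\big\rceil\le n.$$

The P-DUDE (penalized DUDE) applies a candidate of smallest score from the first family. The denoiser $\hat X^n_{\rm MTU}$ applies a candidate of smallest score from the union of the two families.

### 6.2 Proof of Theorem 1

Every regret lies in $[0,\|\Lambda\|]$. By enlarging $C$, we may assume that $n$ exceeds any given constant and that $k\le n/4$. For (4) we may also assume that $k\le\kappa_n$.

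By Lemmas 6 and 7, the sum in Lemma 4 is at most
$$\frac C{\sqrt n}\sum_{j\ge0}\frac{(j+1)^2}{M^j}+\frac Bn\le\frac C{\sqrt n}.$$
Compare with the DUDE of parameter $k$ in Lemma 4. Lemma 6 and (1) then give (4), for both denoisers. Comparing instead with $A_k^{(m_k)}$ gives
$$\hat R_k(\hat X^n_{\rm MTU})\le R_k^*(n)+C\Big(\frac{(k+1)m_k}n+\sqrt{\frac{\ln n}{m_k}}+\frac1{\sqrt n}\Big),$$
and (5) follows from the choice of $m_k$.

It remains to remove the randomization when the smallest entry $\pi_{\min}$ of $\Pi$ is positive. We extract the randomness from the channel noise. Put
$$n_1=\lceil\log_Mn\rceil,\qquad n_2=\lceil2\ln n/(M\pi_{\min})\rceil,\qquad n_0=n_1n_2.$$
Split the first $n_0$ noisy symbols into $n_1$ groups of size $n_2$, and sum each group modulo $M$. Every row of $\Pi$ is a mixture that gives weight $M\pi_{\min}$ to the uniform law. Each sum is therefore within total variation distance $(1-M\pi_{\min})^{n_2}\le n^{-2}$ of uniform.

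Use the sums as the base-$M$ digits of a number $\Theta\in[0,1)$. Then $\Theta$ is independent of $Z_{n_0+1}^n$, and the probability that it lies in any subinterval of $[0,1)$ is within $2/n$ of the length of that subinterval.

For each $i$, consider the law of the $i$-th output of the randomized denoiser on $(Y^{n_0},z_{n_0+1}^n)$, where $Y^{n_0}$ is i.i.d. with law $\Pi(0,\cdot)$. Partition $[0,1)$ into $M$ intervals with these probabilities as lengths, and output the symbol whose interval contains $\Theta$. This defines a deterministic denoiser.

On the input $x^n$, the law of each of its outputs is within $C/n$ of the corresponding law for the randomized denoiser on $\tilde x^n=(0,\dots,0,x_{n_0+1}^n)$. The two inputs differ in at most $n_0$ positions and at most $n_0$ windows. By (2), the regret increases by at most $Cn_0/n\le C/\sqrt n$. This preserves (4) and (5). □

### 6.3 Discussion

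**Complexity.** The P-DUDE uses only the context counts already gathered by the original DUDEs. The second family of candidates requires solving linear programs of exponential size. We do not claim that (5) can be attained efficiently.

**Comparison with compression.** For regular pairs, Corollary 3 gives optimality within a constant factor at every order. It gives a negligible penalty over the true optimum, as in twice-universal compression, from about $\kappa_n/3$ onward. We do not determine whether the leading constant can also be attained at smaller orders, or whether the exponent $1/3$ in (5) is optimal.

## 7 A matching lower bound

Throughout this section, $(\Pi,\Lambda)$ is regular. Suppose that two reconstructions are tied, given all the noisy data, at each occurrence of a window $w$. If $w$ occurs $n_w$ times, a rule chosen in hindsight gains about $\sqrt{n_w}$.

For an i.i.d. source with output law $q$, the sum of these gains is proportional to $(\sum_z\sqrt{q(z)})^{2k}$ for large $n$. This equals $M^k$ only when $q$ is uniform, and the uniform law is usually not at a tie. We will instead trigger ties by patterns near both ends of the window. A window can contain only a bounded number of such triggers, so its law stays within a constant factor of uniform.

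### 7.1 Reduction to a process with ties

Fix a Bayes rule $s^\circ(z)\in\arg\min_a\lambda_a^T(P^\circ\odot\pi_z)$. For the pairs $(z,a)$ with $\lambda_a\ne\lambda_{s^\circ(z)}$, define the linear forms
$$\Gamma_{z,a}(\mathbf q)=(\lambda_a-\lambda_{s^\circ(z)})^T\big((\Pi^{-T}\mathbf q)\odot\pi_z\big),\qquad\mathbf q\in\mathbb R^M.$$
Let $\mathcal K$ be the convex cone on which all these forms are nonnegative. It contains $\mathbf 1$.

By (R3), there are $x^*$ and $a$ with $\Lambda(x^*,a)<\Lambda(x^*,s^\circ(0))$. By (R1), $\Gamma_{0,a}$ is negative at the vector $\Pi(x^*,\cdot)$. Hence there is a smallest $\beta\ge0$ for which some form $\Gamma_{z^*,a^*}$ vanishes at $\mathbf 1+\mathbf v$, where
$$\mathbf v=\beta\,\Pi(x^*,\cdot).$$
We have $\mathbf 1+\mathbf v\in\mathcal K$. If $\beta>0$, then $\mathbf 1$ is an interior point of $\mathcal K$.

Let $P^*$ and $\nu$ be the probability vectors proportional to $\Pi^{-T}(\mathbf 1+\mathbf v)$ and $P^*\odot\pi_{z^*}$, respectively. Both have full support. The function
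$$\lambda^*(x)=\Lambda(x,s^\circ(z^*))-\Lambda(x,a^*)$$
is not identically zero and has mean zero under $\nu$. It therefore has positive variance under $\nu$.

Let $X^N$ be a random input with output law $Q$, and let $I$ be a set of positions. Write $\mathbf q_I(z^N)$ for $Q$ viewed as a function of the coordinates in $I$, with the other coordinates fixed as in $z^N$. Since the channel is memoryless and invertible,
$$P(X_I=x_I,Z^N=z^N)=\big((\Pi^{-T})^{\otimes I}\mathbf q_I(z^N)\big)[x_I]\prod_{i\in I}\Pi(x_i,z_i).\tag{10}$$
For $k<i\le n-k$, write $W_i=Z_{i-k}^{i+k}$.

**Lemma 8.** *For all $k$ and $n>2k$, there are a random input $X^N$ with $N\ge n$ and a set $\mathcal W\subseteq\mathcal A^{2k+1}$ of windows with central symbol $z^*$ such that:*

- *(P1) $\mathbf q_{\{i\}}(z^N)\in\mathcal K$ for all $i$ and $z^N$;*
- *(P2) given $Z^N$, the symbols $X_i$ with $W_i\in\mathcal W$ are i.i.d. with law $\nu$;*
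- *(P3) $P(W_i\in\mathcal W)\ge c$ for $k<i\le n-k$;*
- *(P4) $P(W_i=W_j)\le CM^{-2k}$ whenever $|i-j|>5k$.*

The lemma is proved in Sections 7.2 and 7.3.

*Proof of Theorem 2.* Put $n'=n-2k$. For $w\in\mathcal W$, let
$$n_w=|\{i:W_i=w\}|,\qquad S_w=\sum_{i:W_i=w}\lambda^*(X_i).$$
By (P1) and (10), $s^\circ(Z_i)$ is a Bayes decision for $X_i$ given all of $Z^N$. No denoiser, randomized or not, has smaller expected loss at any position.

The rule chosen in hindsight can follow $s^\circ$, except that it outputs $a^*$ on the windows $w\in\mathcal W$ with $S_w>0$. Bounding the maximum over $x^n$ from below by the average over $X^n$, we obtain
$$R_k^*(n)\ge\frac1{n'}E\sum_{w\in\mathcal W}(S_w)_+ .$$

By (P2), given $Z^N$, the sum $S_w$ has mean zero, second moment at least $cn_w$, and fourth moment at most $Cn_w^2$. Every nonzero centered variable $S$ satisfies $2ES_+=E|S|\ge(ES^2)^{3/2}/(ES^4)^{1/2}$, by Hölder's inequality. Using this conditionally, and then Hölder's inequality once more,
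$$R_k^*(n)\ge\frac c{n'}E\sum_{w\in\mathcal W}\sqrt{n_w}\ge\frac c{n'}\cdot\frac{\big(E\sum_{w\in\mathcal W}n_w\big)^{3/2}}{\big(E\sum_{w\in\mathcal W}n_w^2\big)^{1/2}}.\tag{11}$$

By (P3), $E\sum_wn_w\ge cn'$. Let $\theta<1$ be the largest entry of $\Pi$. For $i<j$, conditioning on $X^N$ and revealing the outputs from left to right shows that $P(W_i=W_j)\le\theta^{2k+1}$. Together with (P4), this gives
$$E\sum_{w\in\mathcal W}n_w^2\le n'(1+10k\theta^{2k+1})+Cn'^2M^{-2k}\le Cn'(1+nM^{-2k}).$$
Substituting in (11) yields $R_k^*(n)\ge c(1+nM^{-2k})^{-1/2}$, which proves the theorem. □

### 7.2 Marker functions

Assume that $\beta>0$. We work with blocks of length $r$, where $r$ will be a large integer depending only on $(\Pi,\Lambda)$. Until $r$ is fixed, all constants are independent of $r$, and $\varepsilon$ denotes a bound of the form $Ce^{-cr}$. Its constants may change between occurrences, so it absorbs polynomial factors in $r$.

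A *label* is a pair $u=(\sigma,\phi)$ with $\sigma\in\{-1,0,1\}$ and $\phi=\phi(u)\in\{1,\dots,r\}$. Choose three strings $(\alpha^\sigma_j)_{|j|<r}$ over $\mathcal A$ such that the $3r$ words
$$(\alpha^\sigma_{j-\phi})_{j=1}^r$$
have pairwise Hamming distances at least $2r/5$.

Such strings exist for large $r$. Indeed, if the symbols are chosen independently and uniformly, the coordinatewise differences modulo $M$ between any two of the words are independent and uniform. For two shifts of the same string, this holds because each successive difference involves a new symbol. Hoeffding's inequality and a union bound show that the choice fails with probability at most $9r^2e^{-r/50}$.

For $y\in\mathcal A^r$ and $u=(\sigma,\phi)$, put
$$d_u(y)=|\{j\ne\phi:y_j\ne\alpha^\sigma_{j-\phi}\}|.$$
Say that $y$ *matches* $u$ if $d_u(y)=0$, and that $y$ is *near* $u$ if $d_u(y)\le r/6$. If $u\ne u'$ and $y,y'$ differ in at most one coordinate, then for large $r$
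$$d_u(y)+d_{u'}(y')\ge 2r/5-3>r/3.\tag{12}$$
In particular, a word is near at most one label.

Let $v_u(y)=\mathbf v[y_\phi]$ if $\sigma=0$, and $v_u(y)=1$ otherwise. For $g:\mathcal A^r\to\mathbb R$, let
$$(Tg)(y)=E[g(X^r)\mid Z^r=y],$$
where $X^r$ is i.i.d. with law $P^\circ$.

**Lemma 9.** *For all large $r$, there are functions $g_u$, $h_u=Tg_u$ and $\psi_u$ on $\mathcal A^r$ with the following properties.*

- *(a) Both $g_u$ and $h_u$ take values in $[-\varepsilon,C]$, and $h_u$ has mean zero under the uniform law.*
- *(b) $|h_u-\psi_uv_u|\le\varepsilon$.*
- *(c) $0\le\psi_u\le1+\varepsilon$. Moreover, $\psi_u(y)\le1-1/r$ unless $y$ matches $u$, and $\psi_u(y)\le\varepsilon$ unless $y$ is near $u$.*
- *(d) $\psi_u$ does not depend on coordinate $\phi(u)$, and changes by at most $C/r$ when one coordinate changes.*
- *(e) If $y$ matches $u$, then $h_u(y)=v_u(y)$, and $h_{u'}(y)=0$ for all $u'\ne u$.*

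*Proof.* The single-letter posterior matrix has entries $MP^\circ[x]\Pi(x,z)$ and is invertible by (R2). So there are functions $e_b$ on $\mathcal A$ with $E[e_b(X)\mid Z=z]=1\{z=b\}$. Define
$$F_u(x)=1-\frac{10}r\sum_{j\ne\phi}\big(1-e_{\alpha^\sigma_{j-\phi}}(x_j)\big),\qquad f_u=(F_u)_+,\qquad\psi_u=Tf_u.$$

Given $Z^r=y$, the input symbols are independent, and $F_u$ has mean $1-10d_u(y)/r$. Also $|F_u|\le C$, and each coordinate affects $F_u$ by at most $C/r$. Coupling the inputs gives (d). Hoeffding's inequality and the conditional variance bound $C/r$ give
$$\begin{aligned}
|\psi_u(y)-1+10d_u(y)/r|&\le\varepsilon&&\text{if }d_u(y)\le r/20,\\
\psi_u(y)&\le\tfrac12+C/\sqrt r&&\text{if }d_u(y)>r/20,\\
\psi_u(y)&\le\varepsilon&&\text{if }d_u(y)>r/6.
\end{aligned}$$
This proves (c). A uniform word is near $u$ with probability at most $\varepsilon$, so the uniform mean of $\psi_u$ is at most $\varepsilon$.

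Let $\tilde g_u=f_u$ if $\sigma\ne0$. If $\sigma=0$, let
$$\tilde g_u(x)=f_u(x)\,\frac{\beta\,1\{x_\phi=x^*\}}{MP^\circ[x^*]}.$$
Then $0\le\tilde g_u\le C$ and $T\tilde g_u=\psi_uv_u$. By (c), (12) and the estimates above, $\psi_uv_u$ meets the requirements on $h_u$ in (e), and the mean-zero requirement, up to errors $\varepsilon$.

To make these requirements hold exactly, put
$$g_u(x)=\tilde g_u(x)+\sum_{u',b}\gamma_{u',b}\,f_{u'}(x)\,e_b(x_{\phi(u')})+\gamma_0.$$
The image under $T$ of the function multiplying $\gamma_{u',b}$ is $\psi_{u'}(y)1\{y_{\phi(u')}=b\}$. Exactly $3rM$ words match some label. Index them by pairs $(u',b)$, where $b$ is the symbol at coordinate $\phi(u')$.

Prescribing $h_u$ at these words, and prescribing its mean, gives $3rM+1$ linear equations for the coefficients $\gamma$. The right sides have absolute value at most $\varepsilon$. The matrix is entrywise within $\varepsilon$ of
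$$\begin{pmatrix}I&\mathbf 1\\0&1\end{pmatrix},$$
whose inverse has $\ell_\infty$ operator norm $2$. For large $r$, the system therefore has a solution with all coefficients at most $\varepsilon$ in absolute value. Then $|g_u-\tilde g_u|\le\varepsilon$. Since $T$ is an averaging operator, (a), (b) and (e) follow. □

### 7.3 Proof of Lemma 8

If $\beta=0$ or $k<3r$, take $X^n$ i.i.d. with law $P^*$, and let $\mathcal W$ consist of all windows with central symbol $z^*$. Properties (P1)–(P3) are immediate. When $\beta=0$, (P4) holds because the output is uniform. When $k<3r$, it holds with the constant $M^{6r}$. From now on, assume that $\beta>0$ and $k\ge3r$.

**The process.** Put $p=\lfloor k/r\rfloor-1\ge2$ and $N=r\lceil n/r\rceil$. Split the positions into consecutive blocks of length $r$, and write $x_{[t]}$ for the $t$-th block of $x^N$. For $p<t\le N/r-p$, *triple $t$* consists of the blocks $t-p$, $t$ and $t+p$. Each triple shares a block with at most four others. Define
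$$G_t(x^N)=\sum_{\phi=1}^r\prod_{\sigma=-1}^1g_{(\sigma,\phi)}(x_{[t+\sigma p]}),\qquad H_t(z^N)=\sum_{\phi=1}^r\prod_{\sigma=-1}^1h_{(\sigma,\phi)}(z_{[t+\sigma p]}).$$
By Lemma 9(a), both take values in $[-\varepsilon,Cr]$.

For a set $V$ of triples and real numbers $a_t$, let
$$\Xi_V(a)=\sum_{S}\prod_{t\in S}a_t,$$
where $S$ runs over the families of pairwise disjoint triples in $V$, including the empty family. We omit $V$ when it is the set of all triples. If $0\le\eta\le1/32$ and all $a_t\ge-\eta$, then
$$\Xi_V(a)\ge(1-16\eta)\,\Xi_{V\setminus\{t\}}(a)>0\qquad(t\in V).\tag{13}$$
To see this, write $\Xi_V=\Xi_{V\setminus\{t\}}+a_t\Xi_{V'}$, where $V'$ consists of the members of $V$ disjoint from $t$. The set $V'$ omits at most four members of $V\setminus\{t\}$. Induction on $|V|$ gives $0<\Xi_{V'}\le2^4\,\Xi_{V\setminus\{t\}}$, and (13) follows.

Define
$$P(X^N=x^N)=\Xi(G(x^N))\prod_{i=1}^NP^\circ[x_i].\tag{14}$$
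This is positive for large $r$, by (13). In every term of its expansion, the factors $g_u$ depend on distinct blocks. The channel therefore maps (14) to
$$Q(z^N)=M^{-N}\,\Xi(H(z^N)).$$
Since each $h_u$ has mean zero, averaging over a block removes every term that uses that block. So $Q$, and hence (14), has total mass one. For the same reason, the output on a union $J$ of blocks has density
$$\Xi_{V(J)}(H)\tag{15}$$
with respect to the uniform law, where $V(J)$ is the set of triples contained in $J$.

Let $\mathcal W$ consist of the windows $w_{-k}^k$ with
$$w_0=z^*,\qquad w_{\sigma pr+j}=\alpha^\sigma_j\quad(\sigma\in\{-1,0,1\},\ 0<|j|<r).$$
These coordinates are distinct because $p\ge2$. They lie in the window because $(p+1)r\le k$.

**Proof of (P2).** Let $i$ be the $\phi$-th position of block $t$. Call $i$ *marked* in $z^N$ if triple $t$ exists and $z_{[t+\sigma p]}$ matches $(\sigma,\phi)$ for each $\sigma$. Every position with $W_i\in\mathcal W$ is marked.

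If $i$ is marked, Lemma 9(e) gives $H_t=\mathbf v[z_i]$. It also gives $H_{t'}=0$ for every other triple $t'$ that meets $t$, since a shared block has different values of $\sigma$ in the two triples.

A block matches at most one label, and the block and its label determine $t$ and $\phi$. Thus distinct marked positions have disjoint triples. Also, whether $i$ is marked does not depend on $z_i$. Consequently, a set $I$ of marked positions stays marked when $z_I$ is changed, and
$$\Xi(H)=\Xi_{V'}(H)\prod_{i\in I}(1+\mathbf v[z_i]).$$
Here $V'$ is the set of triples disjoint from all the triples belonging to $I$, so the first factor does not depend on $z_I$. Hence
$$\mathbf q_I(z^N)\ \text{is a positive multiple of}\ (\mathbf 1+\mathbf v)^{\otimes I}.\tag{16}$$
Taking $I=\{i:W_i\in\mathcal W\}$ in (10) proves (P2).

**Proof of (P1).** For marked positions, (P1) follows from (16). Let $i$ be unmarked, and let it be the $\phi$-th position of block $t$. Write $y^b$ for $z_{[t]}$ with this coordinate replaced by $b$. Let $V_0$ be the set of triples that do not contain block $t$.

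A disjoint family has at most one triple containing block $t$. So $\mathbf q_{\{i\}}(z^N)$ is a positive multiple of the vector $\mathbf f$ given by
$$\mathbf f[b]=1+\sum_u\tau_u h_u(y^b).$$
For $u=(\sigma,\phi')$ and $t'=t-\sigma p$, the coefficient $\tau_u$ is zero if triple $t'$ does not exist. Otherwise
$$\tau_u=\frac{\Xi_{V_{t'}'}(H)}{\Xi_{V_0}(H)}\prod_{\sigma'\ne\sigma}h_{(\sigma',\phi')}(z_{[t'+\sigma'p]}),$$
where $V'_{t'}\subseteq V_0$ is the set of triples disjoint from $t'$. The coefficients do not depend on $b$. By at most four applications of (13), the ratio lies in $(0,1+\varepsilon]$. Thus $-\varepsilon\le\tau_u\le C$.

By (12), there is at most one label $u$ that some $y^b$ is near. By Lemma 9(b,c), all other labels together contribute at most $\varepsilon$ in absolute value to $\mathbf f[b]$. There are two cases.

*Case 1: there is no such label, or $u\ne(0,\phi)$.* If $u$ exists, then $v_u(y^b)$ does not depend on $b$, and $\psi_u(y^b)$ varies by at most $C/r$. Hence $\mathbf f$ is entrywise within $C/r$ of $a\mathbf 1$ for some $a\ge1$. Since $\mathbf 1$ is interior to the cone $\mathcal K$, we have $\mathbf f\in\mathcal K$ for large $r$.

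*Case 2: $u=(0,\phi)$.* By Lemma 9(b,d), we can write $\mathbf f=\mathbf 1+\rho\mathbf v+\mathbf e$ with $\|\mathbf e\|_\infty\le\varepsilon$. Here $\rho=0$ if triple $t$ does not exist, and otherwise
$$\rho=\frac{\Xi_{V'_t}(H)}{\Xi_{V_0}(H)}\prod_{\sigma=-1}^1\psi_{(\sigma,\phi)}(z_{[t+\sigma p]}).$$
Since $i$ is unmarked, one of these three blocks fails to match its label. By Lemma 9(c),
$$0\le\rho\le(1+\varepsilon)(1-1/r)\le1-1/(2r).$$
Now write
$$\mathbf f=\rho(\mathbf 1+\mathbf v)+(1-\rho)\Big(\mathbf 1+\frac{\mathbf e}{1-\rho}\Big).$$
The last vector is within $2r\varepsilon$ of $\mathbf 1$, so it lies in $\mathcal K$ for large $r$. By convexity, $\mathbf f\in\mathcal K$.

This proves (P1). None of the requirements on $r$ involves $k$ or $n$. We now fix $r$ and allow constants to depend on it.

**Proof of (P3).** Let $J_i$ be the union of the blocks that meet the window at $i$. It consists of at most $\lfloor2k/r\rfloor+2\le2p+5$ consecutive blocks, and so contains at most five triples. By (13) and (15), the output density on $J_i$ is at least $2^{-5}$. Membership in $\mathcal W$ prescribes fewer than $6r$ symbols. Therefore
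$$P(W_i\in\mathcal W)\ge2^{-5}M^{-6r}.$$

**Proof of (P4).** If $|i-j|>5k$, the distance between $J_i$ and $J_j$ exceeds $3k-2r>pr$. Every triple contained in $J_i\cup J_j$ then lies within one of the two sets, so there are at most ten such triples. By (15), the output density on the union is at most $(1+Cr)^{10}$. The two windows are disjoint, and hence
$$P(W_i=W_j)\le(1+Cr)^{10}M^{-(2k+1)}.$$
This completes the proof of Lemma 8. □
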